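# Equilibrium Gaps at Regional Entry in Competitive Ride-Hailing Dispatching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the fleet size at which the smaller of two ride-hailing companies starts serving a new region in the dispatching game of Chen and Geroliminis, whose computations show a kink there. Under a regularity condition that their example satisfies, we prove that entry is never continuous. Against a large rival, a nondegenerate threshold opens into either a gap with no pure Nash equilibrium or an overlap with at least two, according to the sign of an explicit index. With their parameters and fare-free public transport, a gap occurs for every sufficiently large total supply. We then give a condition that excludes gaps. With two regions in an efficient operating regime, and a further bound at long waiting times, an equilibrium exists if each company's regional share is at most $1/(2+(1+c)r)$ on a strategy range closed under best replies. Here $r$ is the rival's ratio of occupied to empty vehicles and $c$ is the waiting-time exponent. This frontier is sharp, and with three regions existence can fail at arbitrarily small shares.

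## I. Introduction

Ride-hailing (RH) benefits from density, since more empty vehicles mean shorter pickups [2]. Small fleets therefore concentrate, as Ghili and Kumar showed for a platform with self-directed drivers [3]. Chen and Geroliminis [1] found the same behavior in a game between centrally dispatched fleets. In their computations, the smaller company stays in one region until its fleet share passes a threshold, which appears as a kink in the equilibrium curves. Their existence theorem does not reach this threshold, because it restricts each company to a minimum fleet in every region.

Existence results for related allocation games mostly rest on concavity [4], including those of Maljkovic, Nilsson and Geroliminis for contests with an outside option [5]. In lottery Blotto games, a pure equilibrium exists when all discriminatory powers are at most one and can fail otherwise [6]. The same boundary appears in team contests [7]. The game of [1] lies outside the concave class for all parameters, because regional revenue is convex near zero. We draw instead on two classical ideas. Two-player games with monotone best replies have equilibria [8], [9]. In a Logit contest, efforts are complements for a player whose share exceeds one half and substitutes otherwise [10].

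We ask whether an equilibrium exists at the kink. The small company avoids its rival, but the rival may follow it, and then no allocation is stable. For two companies, we obtain the following results.

- **Existence without concavity.** Theorem 1 gives a frontier in market share and utilization for two efficient regions. Occupied vehicles lower the classical value of one half. Corollary 1 gives parameter ranges with an equilibrium for all fleet sizes.
- **Gap or overlap.** Theorem 2 classifies nondegenerate entry thresholds against a large rival, for any number of regular regions, and gives their asymptotic width.
- **Sharpness.** Theorem 3 shows that the frontier cannot be raised and that it does not extend to three regions.

Section II sets up the game, Section III proves existence, and Section IV studies entry. Section V finds a gap in the example of [1] at large supply, and Section VI concludes.

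## II. Static Dispatching Game

Companies $i\in\{1,2\}$ allocate fleets $N_i>0$ over regions $j\in\{A,B,\dots\}$, subject to $N_i^j\ge0$ and $\sum_jN_i^j\le N_i$. As in the numerical study of [1], they differ only in fleet size. The exponent $c>0$ is common to all regions.

Fix a region and write $n_i=N_i^j$. The empty fleet $V_i$, occupied fleet $O_i$, waiting time $w_i$ and demand share $s_i$ satisfy

$$n_i=V_i+O_i,\qquad O_i=(w_i+T)D_{\max}s_i,\qquad w_i=\beta V_i^{-c},$$

$$s_i=u_iz,\qquad z=\frac1{1+u_1+u_2},\qquad u_i=\frac{e^{-\theta(\lambda_ww_i+\lambda_TT+\lambda_ff)}}{u_{\rm PT}}.$$

Here $z$ is the share of public transport. The payoff is $p_i=\sum_jR_js_i^j$, with $R=fTD_{\max}$. An *equilibrium* always means a pure Nash equilibrium with unrestricted deviations.

Set $\omega_i=\theta\lambda_ww_i$, $\tau=\theta\lambda_wT$, $\nu=(\theta\lambda_w\beta)^{1/c}$ and $\delta=D_{\max}/(\theta\lambda_w\nu)$. Let $a$ be the value of $u_i$ at zero wait. Then

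$$u_i=ae^{-\omega_i},\qquad V_i=\nu\omega_i^{-1/c},\qquad O_i=\nu\delta g_is_i,\qquad g_i=\omega_i+\tau. \tag{1}$$

Every positive choice of $(a,\tau,\nu,\delta,R)$ arises from some primitives. With $k=1+1/c$, define

$$r_i=\frac{O_i}{V_i},\qquad \pi_i=c\delta\omega_i^ks_i,\qquad y_i=g_i\pi_i=c\omega_ir_i,$$

$$\phi_i=1-\pi_i+y_i,\qquad h_i=\frac1{\pi_i}-1,\qquad \sigma_i=\frac{1-\pi_i}{\phi_i}=\frac{h_i}{h_i+g_i}.$$

An absent company has $s_i=r_i=\pi_i=y_i=0$. We use two conditions, each required at every state $(V_1,V_2)$ for each company present.

1. A region is **regular** if $\pi_i<1$ or $g_i\ge1+2u_i$.
2. A region is **efficient** if $\pi_i<1$ and $\tau\ge1+a$.

Efficient regions are regular. Both parts of efficiency come from [1]. The first is the inequality $1+D_{\max}s_i\,w_i'(V_i)>0$ used there. The second says that the occupied fleet of a lone company increases with its empty fleet.

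**Lemma 1.** *In a regular region, $\phi_i>0$ and $\sigma_is_i>-z/2$. Every $(n_1,n_2)\ge0$ determines a unique steady state, which depends smoothly on it.*

The proof is in Appendix A. All regions below are regular. With $t=-\log z$, differentiating (1) gives

$$d\omega_i=-\frac{ds_i}{s_i}-dt,\qquad ds_1+ds_2=z\,dt,\qquad \frac{dn_i}{\nu\delta}=\frac{\phi_i}{\pi_i}(ds_i+\sigma_is_i\,dt). \tag{2}$$

If $n_{-i}$ is fixed, then $ds_i=Q_i\,dt$, where $Q_i=z+\sigma_{-i}s_{-i}>0$. Hence, for $n_i>0$,

$$\frac{\partial s_i}{\partial n_i}=\frac1{\nu\delta C_i},\qquad C_i=\frac{\phi_i}{\pi_i}\Big(1+\frac{\sigma_is_i}{Q_i}\Big)=g_i+h_i\Big(1+\frac{s_i}{Q_i}\Big)>0. \tag{3}$$

At $n_i=0$ this derivative vanishes, because $s_i\le a\exp(-(\nu/n_i)^c)$.

**Proposition 1.** *Let $(N_1,N_2)$ range over a compact subset of $(0,\infty)^2$. There is $\gamma>0$ such that every best reply uses the whole fleet and assigns each region either nothing or at least $\gamma$. Hence no company enters or leaves a region along a continuous family of equilibria.*

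*Proof.* By (3), the whole fleet is used, so some region receives at least the average allocation. By compactness, marginal revenue there is bounded away from zero. At a best reply, all served regions have the same marginal revenue. Marginal revenue tends to zero uniformly as $n_i\to0$, which gives $\gamma$. ∎

## III. Existence of Nash Equilibrium

We first determine when a rival's vehicles reduce the value of one's own. Define $\chi_i=s_i\big(2+(1+c)r_{-i}\big)$, and consider the conditions

$$\chi_i\le1, \tag{4}$$

$$\omega_i(\pi_i+\chi_i)\le k\quad\text{whenever }k<\omega_i<\infty. \tag{5}$$

Condition (4) is the frontier. Condition (5) concerns only long waits.

**Lemma 2.** *In an efficient region, suppose $n_1,n_2>0$ and (4)–(5) hold for Company $i$. Then $\partial^2s_i/\partial n_1\partial n_2\le0$.*

*Proof.* Take $i=1$. Raising $n_2$ at fixed $n_1$ raises $t$. Let a dot denote $d/dt$ along this path. By (3), it suffices to show $\dot C_1\ge0$.

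Efficiency gives $0<\sigma_i<1$, so $S:=Q_2+s_2\le1$. From (2),

$$\dot s_1=-\sigma_1s_1,\qquad \dot\omega_1=\sigma_1-1,\qquad \dot s_2=Q_2,\qquad \dot\omega_2=-S/s_2.$$

Differentiating $\sigma_2=h_2/(h_2+g_2)$ and using $ky_2/\omega_2=(1+c)r_2$ gives

$$\phi_2^2s_2\dot\sigma_2=(1+c)r_2S-y_2Q_2+\pi_2(1-\pi_2)S.$$

Also $\dot Q_1=\sigma_1s_1-y_2Q_2/\phi_2+s_2\dot\sigma_2$ and $\phi_2^2=1+(y_2-\pi_2)(\phi_2+1)$. Therefore

$$\phi_2^2\dot Q_1=\sigma_1s_1+(1+c)r_2S+\pi_2(1-\pi_2)S-(\phi_2+1)(y_2z+\pi_2\sigma_1s_1).$$

Since $g_2\ge1+u_2$, we have $y_2z\ge\pi_2(z+s_2)$. The last bracket is thus at least $\pi_2S$, and

$$\phi_2^2\dot Q_1\le s_1+(1+c)r_2,\qquad \phi_2Q_1=(1-\pi_2)(z+s_2)+y_2z\ge1-s_1.$$

Together with (4), these give

$$\frac{s_1\dot Q_1}{Q_1^2}\le\frac{s_1(s_1+(1+c)r_2)}{(1-s_1)^2}=1-\frac{1-\chi_1}{(1-s_1)^2}\le\chi_1. \tag{6}$$

Next, $\pi_1\dot h_1=\sigma_1+(1-\sigma_1)k/\omega_1$. In particular $\dot h_1\ge\sigma_1h_1$, so $h_1s_1$ is nondecreasing. Differentiating $C_1=g_1+h_1+h_1s_1/Q_1$ and applying (6), we obtain

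$$\pi_1\dot C_1\ge\min\{1,k/\omega_1\}-\pi_1-(1-\pi_1)\chi_1.$$

The right side is nonnegative by (4) if $\omega_1\le k$, and by (5) otherwise. ∎

With two regions, a strategy that uses the whole fleet is described by $N_i^A$. Call a product $I_1\times I_2$ of nonempty closed intervals $I_i\subseteq[0,N_i]$ *reply-closed* if each company has a best reply in its own interval against every point of the other. The full range $[0,N_1]\times[0,N_2]$ is always reply-closed.

**Theorem 1.** *Consider two efficient regions. Suppose (4)–(5) hold for both companies in both regions throughout a reply-closed box. Then the box contains an equilibrium.*

*Proof.* Since $N_i^B=N_i-N_i^A$, the derivative $\partial^2p_i/\partial N_1^A\partial N_2^A$ is a positively weighted sum of the two regional cross derivatives. By Lemma 2 and continuity, $p_i$ has decreasing differences on the box. The largest best reply within $I_i$ is therefore nonincreasing [8].

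The composition of the two replies is a nondecreasing self-map of $I_1$, so it has a fixed point by Tarski's theorem. Because the box is reply-closed, both replies are optimal among all allocations. ∎

**Corollary 1.** *Let $c=1/2$, and suppose each of two regions satisfies*

$$\tau\ge1+a,\qquad \delta a\le1,\qquad a+(2+\tau)\delta a^2\le1.$$

*Then an equilibrium exists for all $N_1,N_2>0$.*

*Proof.* The maxima of $\omega^ne^{-\omega}$ for $n=2,3,4$ are below $0.542$, $1.345$ and $4.69$. Since $s_i\le ae^{-\omega_i}$, every state has $\pi_i<0.68$, $\omega_i\pi_i<2.35$ and $\frac32r_i\le(2+\tau)\delta a$. The regions are thus efficient, and $a(1+\frac32r_{-i})\le1$. Hence

$$\chi_i\le\frac{u_i+e^{-\omega_i}}{1+u_i}\le\min\{1,2e^{-\omega_i}\}.$$

For $\omega_i>3$, this gives $\omega_i(\pi_i+\chi_i)<2.35+0.3<3$. Theorem 1 applies on the full range. ∎

## IV. Gaps and Overlaps at Entry

### A. A Large Incumbent

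Let $N_2$ range over a compact interval $J\subset(0,\infty)$, and let $N_1=N_{\rm tot}-N_2$ with $N_{\rm tot}\to\infty$. Put $\epsilon=N_{\rm tot}^{-c}$. Write the allocations as $N_2^j=x_j$ and $N_1^j=q_jN_1$, with $\sum_jq_j=1$.

In one region, let $\hat s_i(x,\omega_1)$ be the shares when Company 2 has $x$ vehicles and Company 1 offers the wait $\omega_1$. By (2),

$$\frac{\partial\hat s_1}{\partial\omega_1}=-\frac{s_1Q_1}{s_1+Q_1}<0,\qquad \frac{\partial\hat s_2}{\partial\omega_1}=\frac{\sigma_2s_1s_2}{s_1+Q_1}. \tag{7}$$

At $\omega_1=0$, define

$$P(x)=R\hat s_2,\qquad H(x)=R\,\partial_{\omega_1}\hat s_2,\qquad K(x)=-R\,\partial_{\omega_1}\hat s_1>0.$$

Dropping the index 2, these functions are parametrized by Company 2's wait $\omega$:

$$v=\frac{ae^{-\omega}}{1+a},\qquad s=\frac v{1+v},\qquad x=\nu\omega^{-1/c}+\nu\delta gs,\qquad P=Rs,$$

$$H=\frac{Ra}{1+a}\psi,\qquad K=\frac{Ra}{(1+a)^2}\hat K,\qquad \psi=\frac{s\sigma}{1+v\sigma},\qquad \hat K=1-s+a\psi. \tag{8}$$

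If $\pi<1$, then $\psi=s/(1+v+\eta)$ with $\eta=y/(1-\pi)$. Direct differentiation gives

$$P'(x)=\frac{R}{\nu\delta\,\big(g+h/(1-s)\big)},\qquad \Big(\frac Px\Big)'>0\iff c\omega(1-s)+\pi>1. \tag{9}$$

Call an allocation $x$ *optimal for $N_2$* if it maximizes $\mathcal P(x)=\sum_jP_j(x_j)$ subject to $x\ge0$ and $\sum_jx_j=N_2$. Define

$$\zeta_j(q)=(\nu_j/q_j)^c,\qquad q_j(x)\propto\big(\nu_j^cK_j(x_j)\big)^{1/(1+c)}. \tag{10}$$

Below, $H(x)$ and $K(x)$ denote the vectors of regional values.

**Lemma 3.** *There is $q_0>0$ such that, for large $N_{\rm tot}$, every best reply of Company 1 has $\min_jq_j\ge q_0$ and equals $q(x)+o(1)$, uniformly in $x$. For $\min_jq_j\ge q_0$,*

$$p_1=\sum_jR_j\hat s_1^j(x_j,0)-\epsilon K(x)\cdot\zeta(q)+o(\epsilon),\qquad p_2=\mathcal P(x)+\epsilon H(x)\cdot\zeta(q)+o(\epsilon).$$

*The remainders are uniformly $o(\epsilon)$ together with their first two derivatives in $(x,q)$.*

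The proof is in Appendix B. In particular, limits of Company 2's equilibrium allocations are optimal.

### B. The Entry Index

For two allocations $x^\pm$, write $H^\pm=H(x^\pm)$, $K^\pm=K(x^\pm)$ and $\zeta^\pm=\zeta(q(x^\pm))$. Define

$$\Gamma(x^-,x^+)=(H^+-H^-)\cdot(\zeta^--\zeta^+).$$

The index is positive when the incumbent's response to a move from $x^-$ to $x^+$ makes that move less attractive. With two regions, suppose $H_A^+\ge H_A^-$ and $H_B^+<H_B^-$. Then (10) gives

$$\Gamma>0\iff K_A^+/K_B^+>K_A^-/K_B^-. \tag{11}$$

That is, $\Gamma>0$ exactly when the incumbent follows the entrant into Region A.

**Lemma 4.** *Along a sequence $N_{\rm tot}\to\infty$, take two equilibria whose values of $N_2\in J$ differ by $o(\epsilon)$. If Company 2's allocations converge to $x^-$ and $x^+$, then $\Gamma(x^-,x^+)\le0$.*

*Proof.* In either equilibrium, Company 2 can deviate to its allocation in the other, rescaled to its own fleet. The rescaling changes $\mathcal P$ by $o(\epsilon)$. Add the two no-deviation inequalities and apply Lemma 3. The terms in $\mathcal P$ cancel, leaving $\epsilon\Gamma\le o(\epsilon)$. ∎

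Call an optimal allocation *nondegenerate* if the Hessian of $\mathcal P$ is negative definite on reallocations among its served regions. Its *multiplier* is the common value of $P_j'(x_j)$ on those regions.

**Theorem 2.** *Consider any number of regular regions.*

*(a) Let $J=[\underline N,\overline N]$. Suppose no allocation optimal for $\underline N$ serves A, and every allocation optimal for $\overline N$ does. Suppose also that $\Gamma(x^-,x^+)>0$ whenever $x^\pm$ are optimal for the same $N_2\in J$ and $x_A^-=0<x_A^+$. Then there is $\kappa>0$ such that, for all large $N_{\rm tot}$, $J$ contains an interval of length $\kappa N_{\rm tot}^{-c}$ on which no equilibrium exists.*

*(b) Suppose exactly two allocations $x^\pm$ are optimal for $N^*$, both nondegenerate, with multipliers $\lambda^+>\lambda^-$. Set*

$$\rho^\pm=-\frac{(H^+-H^-)\cdot\zeta^\pm}{\lambda^+-\lambda^-},\qquad\text{so that}\qquad \rho^+-\rho^-=\frac{\Gamma}{\lambda^+-\lambda^-}.$$

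*Fix $\rho\ne\rho^\pm$ and let $N_2=N^*+\rho N_{\rm tot}^{-c}$. For large $N_{\rm tot}$, there is an equilibrium near $x^-$ if and only if $\rho<\rho^-$, and one near $x^+$ if and only if $\rho>\rho^+$. There are none elsewhere. Thus $\Gamma>0$ gives a gap and $\Gamma<0$ gives an overlap.*

*Proof.* (a) The argument of Proposition 1 gives $\gamma>0$ such that allocations optimal for $N_2\in J$ have $x_A=0$ or $x_A\ge2\gamma$. Call an equilibrium *low* if $x_A\le\gamma$, and *high* otherwise.

Suppose the claim fails. Then, along a sequence $N_{\rm tot}\to\infty$, we can cut $J$ into cells of length $o(\epsilon)$, each containing a fleet size with an equilibrium. Choose one equilibrium per cell. Eventually the first is low and the last is high, so two adjacent cells carry different types. Along a subsequence, these converge to allocations $x^\pm$ that are optimal for the same fleet, with $x_A^-=0<x_A^+$. This contradicts Lemma 4.

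(b) For large $N_{\rm tot}$, every best reply of Company 2 to a $q$ with $\min_jq_j\ge q_0$ lies near $x^-$ or $x^+$. It serves the same regions as that allocation, because $P_j'(0)=0<\lambda^\pm$. By Lemma 3 and the envelope theorem, the best payoff near $x^\pm$ is

$$\mathcal P(x^\pm)+\epsilon\big(\lambda^\pm\rho+H^\pm\cdot\zeta(q)\big)+o(\epsilon). \tag{12}$$

In an equilibrium near $x^\pm$, we have $\zeta(q)\to\zeta^\pm$. Since $\mathcal P(x^-)=\mathcal P(x^+)$, comparing the two values in (12) proves necessity.

For sufficiency, restrict Company 1 to $\min_jq_j\ge q_0$. Restrict Company 2 to allocations of its whole fleet in a small closed ball around $x^\pm$ that serve the same regions. By Lemma 3 and nondegeneracy, both payoffs are concave in the player's own strategy for large $N_{\rm tot}$. Continuous payoffs with this property on compact convex sets admit an equilibrium [4].

Company 1's reply in this restricted equilibrium is globally optimal by Lemma 3. Company 2's is globally optimal by (12) and the strict inequality on $\rho$. ∎

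### C. Sharpness of the Existence Result

**Theorem 3.** *Fix any $c>0$.*

*(a) Take two identical regular regions with $a>1$. For each sufficiently small $N_2>0$, no equilibrium exists once $N_1$ is large enough.*

*(b) Let $\bar s\in(0,1)$ and $\bar r>0$ satisfy $\bar s\,(2+(1+c)\bar r)>1$. There is a game with two efficient regions and no equilibrium that has a reply-closed box on which $s_i\le\bar s$, $r_i\le\bar r$ and (5) hold throughout.*

*(c) There are games with three efficient regions and no equilibrium in which (4)–(5) hold at every state and all $a_j$, hence all RH shares, are arbitrarily small.*

*Proof of (a).* As $x\to0$, we have $\omega\to\infty$ and $\psi/s\to1$. For small $N_2$, (9) shows that the only optimal allocations are $x^-=(0,N_2)$ and $x^+=(N_2,0)$. Since $a>1$, (8) gives $H(N_2)>0=H(0)$ and $\hat K(N_2)>1=\hat K(0)$. Hence $\Gamma>0$ by (11). Equilibria for arbitrarily large $N_1$, paired with their mirror images, would contradict Lemma 4. ∎

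Parts (b) and (c) are proved in Appendix C.

Part (a) and Corollary 1 identify a threshold for $c=1/2$ at light load, meaning small $\delta$. If $a<1$ and $\tau\ge1+a$ in both regions, every sufficiently light load gives existence for all fleets. If $a>1$, existence can fail however light the load. The value $a=1$ is where a ride with no wait has the same generalized cost as public transport.

## V. Application to the Numerical Example

We take the parameters of [1, Table I] with $c=1/2$. That table lists no public transport fare, so we set it to zero. The rescaled values follow.

| Region | $a$ | $\tau$ | $\nu$ | $\nu\delta$ | $R$ |
|---|---|---|---|---|---|
| A | $e^{0.3}$ | 1.8 | 36 | 50 | 162 |
| B | $e^{1.55}$ | 1.5 | 25 | 25 | 82.5 |

**Proposition 2.** *Both regions are regular, so Proposition 1 holds at every supply level. For some $\kappa>0$ and all sufficiently large $N_{\rm tot}$, no equilibrium exists for $N_2$ in some subinterval of $(19,40)$ of length $\kappa N_{\rm tot}^{-1/2}$.*

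*Proof.* **Regularity.** We have $\pi\le\frac12\delta\omega^3u/(1+u)$, and this bound increases for $\omega\le3$. It is below 1 for $\omega\le1$ in A and for $\omega\le1.55$ in B. Beyond these values, $g\ge1+2u$. When $\omega_1=0$, both regions have $\pi\le\delta a\cdot1.345/(2+2a)<0.56$, so $0\le\psi\le s$.

**Endpoints.** Let $\underline N\approx19.13$ and $\overline N\approx39.55$ be the Region B fleets with $\omega=1.7$ and $\omega=1$.

In B, $\omega(1-s)/2+\pi$ exceeds $1.06$ at $\omega=1.7$ and increases up to $\omega=3$. Beyond that, its first term alone exceeds 1. By (9), $P_B(x)/x$ increases on $(0,\underline N]$, and its value at $\underline N$ exceeds $0.564$. In A,

$$\frac xs=\Big(\frac{36}{\omega^2}+50\omega\Big)+36(1+e^{-0.3})\frac{e^\omega}{\omega^2}+90>84.6+115.7+90.$$

Thus $P_A(x)/x<0.56$, and no allocation optimal for $\underline N$ serves A.

At the other end, $P_B(\overline N)<19.3$. In A, the choice $\omega=1.4$ uses fewer than $38.3$ vehicles and earns more than $20$. So every allocation optimal for $\overline N$ serves A.

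**Sign of the index.** Let $x^\pm$ be as in Theorem 2(a). Superscripts $\pm$ refer to Region B unless marked otherwise. Then $\omega^-\in[1,1.7]$ and $0.1309<s^-<0.233$.

Put $\Delta=s^--s^+>0$. Equality of revenues gives $162\,s_A^+=82.5\,\Delta$, so

$$\hat K_A^+\ge1-0.51\Delta. \tag{13}$$

Write $\psi=s/L$ in B, with $L=1+v+\eta$. On $1\le\omega\le3$,

$$\frac{d\eta}{d\omega}\ge\pi\Big(1+g\Big(\frac3\omega-1\Big)\Big)=\frac{s\omega^2}2\big(4.5+2.5\omega-\omega^2\big)\ge1.5s>v.$$

Hence $L$ increases there, and $L^-\le L(1.7)<2.67$. On $[3,5.5]$ we have $\eta\ge g\pi$. The function $g\pi$ is log-concave and exceeds $1.9$ at both ends, so $L>2.9$ on this interval.

It follows that $\psi^--\psi^+\ge\Delta/L^-$ if $\omega^+\le5.5$. Otherwise $\psi^+\le s^+<0.0034<0.027\Delta$, and

$$\psi^--\psi^+\ge\frac{\Delta-(L^--1)s^+}{L^-}\ge\frac{0.95\,\Delta}{L^-}.$$

In both cases, $F:=a_B/L^->1.76$ satisfies

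$$\hat K^--\hat K^+\ge(0.95F-1)\Delta>0.51\big(1+0.233(F-1)\big)\Delta\ge0.51\,\hat K^-\Delta.$$

With (13), this gives $\hat K_A^+/\hat K^+>1/\hat K^-$. Also $H_A^+>0=H_A^-$ and $H_B^+<H_B^-$. Therefore $\Gamma>0$ by (11), and Theorem 2(a) applies. ∎

The proof gives no explicit lower bound on $N_{\rm tot}$. For the values 200, 300 and 500 plotted in [1], it shows that entry cannot be continuous, but it does not decide whether there is a gap.

## VI. Conclusion

In the two-company dispatching game with regular regions, a company enters a region with a block of vehicles. If a large incumbent's response makes that move less attractive, there is an interval of fleet sizes with no pure equilibrium, and such intervals persist as total supply grows. With two efficient regions and the long-wait bound (5), a sharp frontier in share and utilization excludes these gaps. With three regions, no positive bound on shares does.

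Natural next steps are to describe the mixed equilibria inside a gap, to make the supply bound in Proposition 2 explicit, and to treat three or more companies.

## VII. Appendix

### A. Proof of Lemma 1

If $\pi_i<1$, then $\phi_i,\sigma_i>0$. Otherwise $\phi_i\ge1+2u_i\pi_i$, so $-\sigma_iu_i=u_i(\pi_i-1)/\phi_i<1/2$. This proves the two inequalities.

Extend $u_i$ and $O_i$ by zero to $V_i\le0$. The map $V\mapsto n$ is then smooth. Its Jacobian has diagonal entries

$$\phi_i-y_is_i=\phi_i(z+s_{-i}+\sigma_is_i)>0.$$

The off-diagonal entries have product $y_1y_2s_1s_2$, so the determinant is $\phi_1\phi_2(z+\sigma_1s_1+\sigma_2s_2)>0$.

A differentiable map on a rectangle is injective if all principal minors of its Jacobian are positive [11]. This gives uniqueness. Existence follows from the Poincaré–Miranda theorem on $[0,n_1]\times[0,n_2]$, since $V_i+O_i$ is zero at $V_i=0$ and at least $n_i$ at $V_i=n_i$. The inverse function theorem gives smoothness. ∎

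### B. Proof of Lemma 3

The inequality $\partial n_2/\partial V_2>0$ from Appendix A also holds at $\omega_1=0$. So $\hat s_i$ and $O_1$ are smooth in $(x,\omega_1)$ up to $\omega_1=0$. With $\xi=(\nu/n_1)^c$, Company 1's conservation equation reads

$$\omega_1=\xi\big(1-O_1(x,\omega_1)/n_1\big)^{-c}.$$

By the implicit function theorem, $\omega_1=\xi\,\Omega(x,\xi,1/n_1)$ for large $n_1$. Here $\Omega$ is smooth and equals 1 when its last argument vanishes. Hence $\omega_1^j/\epsilon\to\zeta_j(q)$ in $C^2$ wherever $q$ is bounded away from zero. Taylor's formula gives both expansions on any such set.

By (7) and compactness, Company 1's shortfall $\sum_jR_j[\hat s_1^j(x_j,0)-\hat s_1^j(x_j,\omega_1^j)]$ is at least a positive constant times $\sum_j\min\{1,\omega_1^j\}$. An equal split has shortfall $O(\epsilon)$, so every best reply has $\omega_1^j=O(\epsilon)$. Since $\omega_1^j\ge(\nu_j/N_1^j)^c$, this yields $q_0$.

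Finally, $q(x)$ is continuous in $x$ and uniquely minimizes the strictly convex function $K(x)\cdot\zeta(q)$ on the simplex. Best replies therefore approach it uniformly. ∎

### C. Proof of Theorem 3(b) and (c)

**Adding a small region.** Both constructions start from a core market. Its optimal value $W(N)=\max\mathcal P$ is continuous and strictly increasing. Suppose $W$ is $C^2$ near $N_0$, with $W'(N_0)=\lambda>0$ and $W''(N_0)<0$. Fix a small $\gamma>0$ and put $J=[N_0-\gamma,N_0+\gamma]$.

Add a Region A with $\delta=1$, $\tau=2$, $a=\mu^2$ and $R=1/\mu$. Choose its scale $\nu$ so that $\max_xP_A(x)/x=\lambda$. As $\mu\to0$, the following hold.

1. Region A is efficient. At all its states, $s_i$, $r_i$, $\chi_i$, $\omega_i\pi_i$ and $\omega_i\chi_i$ are $O(\mu^2)$, because $s_i\le ae^{-\omega_i}$.
2. Since $P_A\le\mu$, an optimal allocation has $W(N_2)-W(N_2-x_A)\le\mu$. Thus $x_A\to0$ uniformly for $N_2\in J$.
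3. No allocation optimal for $N_0-\gamma$ serves A, because $W'>\lambda$ near that point.
4. Every allocation optimal for $N_0+\gamma$ serves A. Indeed, $W'<\lambda$ near that point, and a maximizer of $P_A(x)/x$ is at most $\mu/\lambda$.
5. Both $\psi_A(x)$ and $|\hat K_A(x)-1|$ are at most $s_A\le\mu\lambda x$. Also $\nu_A,K_A=O(\mu)$, so $q_A(x)\to0$.

To apply Theorem 2(a), it remains to choose a core that makes $\Gamma>0$.

**Part (b).** Choose $s_0<\min\{\bar s,1/2\}$ and $0<r_0<\bar r$ with $s_0(2+(1+c)r_0)>1$. The core is one Region B with $\nu=R=1$ and $a=s_0/(1-2s_0)$. Then $a(1+c)r_0>1$. Fix $\delta$ so small that $\pi_i<1$ at every state.

For small $\omega_0$, choose $\tau$ so that $r=r_0$ at $\omega=\omega_0$ in the parametrization (8). Let $N_0$ be the corresponding fleet. As $\omega_0\to0$, we have $\tau\to\infty$, so B is efficient. At $\omega_0$, moreover, $s\to s_0$, $\eta\to0$ and $d\eta/d\omega\to(1+c)r_0$. Hence

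$$-\frac{d\psi}{d\omega}\to s_0(1-s_0)\big[1-2s_0+(1-s_0)(1+c)r_0\big]>0,$$

$$-\frac{d\hat K}{d\omega}\to s_0(1-s_0)^2\big[a(1+c)r_0-1\big]>0.$$

The $\omega$-derivative of $g+h/(1-s)$ tends to $-\infty$. For a fixed small $\omega_0$, we thus have $H_B'>0$, $K_B'>0$ and, by (9), $P_B''<0$ near $N_0$.

Add Region A. Passing from $x^-$ to $x^+$ lowers $H_B$ and raises $H_A$. It lowers $\log K_B$ by at least a fixed multiple of $x_A^+$, and changes $\log K_A$ by only $O(\mu x_A^+)$. For small $\mu$, (11) gives $\Gamma>0$. By Theorem 2(a), some $N_2\in J$ has no equilibrium for each large $N_{\rm tot}$.

By Lemma 3 and item 2, the box $[q_0N_1,(1-q_0)N_1]\times[0,\gamma]$ is reply-closed. On this box, Region B has $s_1,s_2$ close to $s_0$, $r_2$ close to $r_0$, $r_1$ close to zero, and $\omega_1,\omega_2<k$. Item 1 covers Region A. All the required bounds follow.

**Part (c).** The core has Regions B and C with $\nu=1$ and $\tau=2$. First set $\delta=0$ in (8). Then

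$$\psi=s(1-s),\qquad \hat K=(1-s)(1+as),\qquad P'=Rc\,\omega^ks(1-s).$$

The derivative $d\log P'/d\omega=k/\omega-1+2s$ is decreasing, so $P$ is convex and then concave. At any $\omega<1/c$, we have $P''<0$ and $xP'/P=c\omega(1-s)<1$. The tangent at such a point therefore lies strictly above the rest of the graph.

Let a dot now denote the derivative with respect to $-\log P'$. Then $\dot s=s(1-s)/(k/\omega-1+2s)$, and

$$X:=\frac{\dot H}K=\frac{(1+a)(1-2s)\dot s}{\hat K},\qquad Y:=\frac{\dot K}K=\frac{(a(1-2s)-1)\dot s}{\hat K}.$$

As $a\to0$ at fixed $\omega<1/c$,

$$X=\frac{a\omega e^{-\omega}}{k-\omega}+O(a^2),\qquad Y=-X+2G(\omega)X^2+O(X^3),\qquad G(\omega)=\frac{(e^\omega-1)(k-\omega)}{\omega}.$$

The function $G$ is analytic and nonconstant. Choose $\omega_B,\omega_C\in(0,1/c)$ with $G_B>G_C$. Then choose arbitrarily small $a_B,a_C$ with $X_B=X_C+(G_B-G_C)X_C^2$. This gives $Y_B-Y_C=(G_B-G_C)X_C^2+O(X_C^3)$, so

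$$(X_B-X_C)(Y_B-Y_C)>0. \tag{14}$$

Choose $R_B,R_C$ so that both tangents have slope 1.

The functions in (8) depend smoothly on $\delta$, and $P_j$ is uniformly bounded. For small $\delta>0$ and $\lambda$ near 1, the function $P_j(x)-\lambda x$ thus keeps a unique, nondegenerate maximizer $x_j(\lambda)$. For total fleets near $N_0=x_B(1)+x_C(1)$, the core optimum is consequently unique and smooth, with $W''<0$, and (14) persists. As in item 1, small $a_j$ makes both regions efficient and gives (4)–(5) at every state.

Add Region A. Let $\Delta$ denote the change from $x^-$ to $x^+$, and put $\vartheta=x_A^+|W''(N_2)|/W'(N_2)$. As $\mu\to0$, uniformly for $N_2\in J$,

$$\frac{\Delta H_j}{K_j}=-\vartheta\big(X_j+o(1)\big),\qquad \Delta\log K_j=-\vartheta\big(Y_j+o(1)\big)\qquad(j=B,C).$$

By item 5, both quantities are $o(\vartheta)$ for $j=A$.

Evaluate $K$, $q$ and $\zeta$ at $x^-$. By (10), $K_j\zeta_j=\Lambda q_j$ for a common $\Lambda>0$, and

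$$\Delta\log\zeta_j=-\frac1k\Big(\Delta\log K_j-\sum_lq_l\,\Delta\log K_l\Big)+O(\vartheta^2).$$

Substituting into the definition of $\Gamma$ and using $q_A\to0$ gives

$$\Gamma=\frac{\Lambda\vartheta^2}k\Big[q_Bq_C(X_B-X_C)(Y_B-Y_C)+o(1)\Big].$$

The fractions $q_B$ and $q_C$ stay bounded away from zero, so $\Gamma>0$ for small $\mu$ by (14). Theorem 2(a) completes the proof. ∎
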